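# Concentration Suffices: Learning Neurons Robustly to Distributional Shifts and Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a neuron with an unknown monotone activation when the labels are arbitrary and the covariate distribution has been shifted by an adversary. Known constant-factor learners need concentration together with a margin, anti-concentration or similar structural condition, and a shift can destroy the latter. We show that concentration suffices.

Let the covariates be within $\chi^2$-divergence $M$ of an unknown well-conditioned distribution under which low-degree polynomials concentrate, for example one satisfying a Poincaré inequality. For every fixed $\alpha>0$, we give an improper learner with error $(1+\alpha)\mathrm{OPT}+\epsilon$. It uses $\mathrm{poly}(d,1/\epsilon,\log M)$ samples and runs in time polynomial in $d$ and quasi-polynomial in $M/\epsilon$. The same guarantee holds for ReLU networks of fixed size, and for the distributionally robust risk with any positive penalty. For one neuron, a fully polynomial-time variant has a polylogarithmic approximation ratio.

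The main ingredient is a critical-index theorem for halfspaces that needs neither independence nor a preferred basis.

## 1 Introduction

A neuron is a function $x\mapsto\sigma(w\cdot x+w_0)$ on $\mathbb R^d$ with a non-decreasing activation $\sigma$. In the agnostic model, the learner receives examples $(x,y)$ from a distribution $p_0$ with arbitrary labels. It must compete with the smallest loss $\mathrm{OPT}$ of any neuron.

Two barriers are known. Error $\mathrm{OPT}+\epsilon$ requires time $d^{\mathrm{poly}(1/\epsilon)}$ even for Gaussian covariates, in the statistical query model and under lattice assumptions [DKPZ21, DKR23]. For arbitrary covariates, even a constant-factor approximation is hard under standard assumptions [Dan16, DKMR22].

Positive results therefore restrict the covariates, usually in two ways [ABL17, DGKKS20, DKTZ22, WZDD23, WZDD25]. Projections must have light tails. The distribution must also behave well near the relevant hyperplane, through density bounds or a margin condition. The second requirement is fragile. Reweighting the distribution can destroy it, and the features computed by a ReLU layer place constant mass exactly on hyperplanes.

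Li, Karmalkar, Diakonikolas and Diakonikolas [LKDD24] initiated the study of this problem under distributional shifts. They obtain a constant-factor approximation to the $\chi^2$-penalized robust risk for a known convex activation and a sufficiently large penalty. Their margin condition is imposed on the worst-case distribution itself. This leaves the following question.

> *Can a neuron be learned almost optimally from concentration alone, so that an adversarial shift costs time but not accuracy?*

We answer this affirmatively. The result also covers three extensions proposed in [LKDD24]: unknown activations, several neurons, and other divergences. Related work is discussed in Appendix A.

### 1.1 Problem Setup

**Definition 1.1 (Comparators).** The class $\mathcal F_{k,W}$ consists of the $W$-Lipschitz functions $f:\mathbb R^d\to[0,1]$ for which every set $\{f\ge t\}$ is a Boolean combination of at most $k$ affine halfspaces.

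The class $\mathcal F_{1,W}$ contains every $W$-Lipschitz neuron clipped to $[0,1]$, with any bias and any monotone activation. A clipped $W$-Lipschitz ReLU network with $s$ hidden units, of any depth, lies in $\mathcal F_{k,W}$ for $k=(s+1)2^s$. When labels lie in $[0,1]$, clipping does not increase the square loss.

**Definition 1.2 (Loss, Risk, and OPT).** A loss is a known function $\psi(a,y)\in[0,1]$ that is convex and $1$-Lipschitz in $a\in[0,1]$. Write
$$\Lambda(h)=\mathbb E_{p_0}\psi(h(x),y),\qquad \mathrm{OPT}=\inf_{f\in\mathcal F_{k,W}}\Lambda(f).$$
Suppose the labels lie in $[0,1]$. Given $\nu>0$ and a closed convex $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$, the robust risk is
$$R(h)=\sup_{p\ll p_0}\Big\{\mathbb E_p(h(x)-y)^2-\nu\,\mathbb E_{p_0}\varphi\big(\tfrac{dp}{dp_0}\big)\Big\}.$$

The choice $\varphi(t)=(t-1)^2$ gives the risk of [LKDD24].

**Problem 1.3.** Given i.i.d. examples from $p_0$, output an efficiently evaluable $h:\mathbb R^d\to[0,1]$ with $\Lambda(h)\le(1+\alpha)\mathrm{OPT}+\epsilon$, or with the analogous guarantee for $R$.

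### 1.2 Main Result

**Theorem 1.4 (Main Theorem, Informal).** Fix $k$ and $\alpha>0$. Suppose the $x$-marginal of $p_0$ is within $\chi^2$-divergence $M$ of an unknown distribution that is well conditioned and concentrates polynomials (Assumption 2.1). Then Problem 1.3 can be solved with $\mathrm{poly}(d,1/\epsilon,\log M)$ samples in time
$$\mathrm{poly}(d,\log W)\cdot\exp\big(\log^{O(1)}(M/\epsilon)\big).$$
For one neuron, the ratio $O(\log^8(M/\epsilon))$ is achievable in time $\mathrm{poly}(d,1/\epsilon,\log M,\log W)$.

The theorem applies to well-conditioned Lipschitz images of a Gaussian, to the Boolean cube, to Ising models in the Dobrushin regime, and to all their shifts. To our knowledge, under a Poincaré inequality alone, no algorithm with running time polynomial in $d$ (with an exponent independent of $\epsilon$) was known to achieve any constant ratio for general monotone neurons, even with $M=0$.

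The result has three limitations. The learner is improper. The ratio $1+\alpha$ takes quasi-polynomial time in $M/\epsilon$, with exponents depending on $k$ and $\alpha$ that we do not estimate. Finally, our assumption is incomparable with that of [LKDD24]: it has no margin condition, but it concerns polynomials and not only linear forms.

### 1.3 Technical Overview

**Reweighted classification.** A convex loss is an average of weighted classification losses, one for each level set. Boosting solves each of these within a factor $1+\alpha$, provided we can learn to small *constant* excess error under every reweighting with density at most $1/\epsilon$. We therefore need a structure theorem whose polynomial degree does not grow with the size of the shift.

**Cumulants under a shift.** Let $K\approx\log(M/\epsilon)$. Each low-order cumulant tensor of a reweighted distribution splits into two parts. All flattenings of the first have constant operator norm, and the second has Frobenius norm $K^{O(1)}$. Consequently, if $e\cdot x$ is noticeably non-Gaussian, then $e$ correlates with a vector that can be found with probability $d^{-O(1)}\exp(-K^{O(1)})$. These vectors play the role of the large coordinates in the critical-index method [Ser07, DGJSV10]. After we subtract them, the remainder is nearly Gaussian or nearly constant on each cell of a small partition. This derives anti-concentration where it is needed.

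**Finding the scale.** A halfspace may have arbitrarily many scales, as a decision list does, and we cannot pay a factor $\mathrm{poly}(d)$ for each. We use a filter, confined to $K^{O(1)}$ exceptional directions, that moves directly to a scale carrying constant mass. Its success probability is independent of $d$ and of the number of scales. A constant number of rounds then suffices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm of a function. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. We write $\|T\|_\star$ for the largest operator norm of a flattening. The $j$-th cumulant tensor of $\pi$ is $\kappa_j(\pi)$. For affine functions, $\langle\cdot,\cdot\rangle_0$ and $|\cdot|_0$ denote the Euclidean inner product and norm of the coefficient vectors. We set $\operatorname{sign}(0)=1$.

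Hidden constants, including exponents, depend only on $k$, $\alpha$ and the constants in Assumption 2.1. Running times count real arithmetic operations, with exact spectral decompositions and Gaussian sampling.

### 2.1 Distributional Assumptions

**Assumption 2.1 (Concentration).** The base distribution $Q$ has mean of norm at most $\sqrt d$ and covariance at least $\lambda_0I$, where $\lambda_0>0$. There are constants $C_1,C_2,\dots$ such that every polynomial $P$ of degree $j\ge1$ with $\mathbb E_Q\nabla^iP=0$ for $0\le i<j$ satisfies
$$\|P\|_{L^r(Q)}\le C_j\,r^j\,\|\nabla^jP\|\qquad\text{for all }r\ge2.\tag{1}$$

**Assumption 2.2 (Shift).** The $x$-marginal $p_x$ of $p_0$ satisfies $\chi^2(p_x,Q)\le M$.

The learner knows $M$ and the constants, but has no access to $Q$.

**Fact 2.3 (Appendix B).** Inequality (1) holds with dimension-free constants in each of these cases:

- $Q$ satisfies a Poincaré inequality $\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|^2$;
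- $Q$ has independent $O(1)$-subgaussian coordinates;
- $Q$ is an Ising model with bounded fields satisfying Dobrushin's condition.

### 2.2 Auxiliary Facts

Define the *Appell tensors* $H_j(x)$ of $Q$ as the symmetric tensors in the formal expansion
$$\frac{e^{z\cdot x}}{\mathbb E_Qe^{z\cdot x}}=\sum_{j\ge0}\frac{\langle H_j(x),z^{\otimes j}\rangle}{j!}.\tag{2}$$
For the Gaussian these are the Hermite tensors. They appear only in the analysis.

**Definition 2.4.** Let $\ell\ge4$ be a constant and $K\ge2$. A distribution $\pi$ is *$K$-tame* if $\|\mathbb E_\pi H_j\|\le K^j$ for $1\le j\le\ell$.

The next three statements are proved in Appendix C.

**Lemma 2.5 (Empirical Tameness).** Let $D\ge2$. Draw $N\ge CD^2d^\ell$ points from $p_x$, for a large constant $C$, and round them to a grid of spacing at most a sufficiently small $1/\mathrm{poly}(N,\log(2+M))$. Let $\hat p$ be the resulting empirical distribution. With probability at least $0.98$, every distribution $\pi\le D\hat p$ is $K$-tame for some $K=O(\log(D(2+M)))$, and all points have norm at most $\mathrm{poly}(N,K)$.

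**Lemma 2.6 (Cumulants).** For $2\le j\le\ell$ we have $\|\kappa_j(Q)\|_\star=O(1)$. If $\pi$ is $K$-tame, then $\|\kappa_j(\pi)-\kappa_j(Q)\|=O(K^j)$.

**Corollary 2.7 (Light Directions).** Given a $K$-tame $\pi$ with mean $\bar x$, one can compute a subspace $L$ of codimension $O(K^8)$ with the following property. For $v\in L$, the function $g=v\cdot(x-\bar x)$ satisfies
$$\|g\|_2=\Theta(\|v\|),\qquad\|g\|_4^4\le C_0\|g\|_2^4.$$
The constants in this display depend only on $\lambda_0,C_1,C_2,C_3$.

A *weighted sample* is a distribution on $N\ge d$ points whose positive masses are at least $N^{-O(1)}$ and whose coordinates are $b$-bit fixed-point numbers. By Cramer's rule, every halfspace agrees on such points with $\operatorname{sign}Z$ for a nonzero affine $Z$ satisfying
$$|Z(x)|\ge2\varsigma|Z|_0\quad\text{at every sample point},\qquad \varsigma=2^{-\mathrm{poly}(d,b)}.\tag{3}$$

**Guessing.** An object can be *guessed at cost $c$* if a randomized procedure, which does not know the target halfspace, produces it with probability at least $e^{-c}$. Costs add over successive guesses. A choice among $n$ options costs $\log n$, and the decision to stop a loop costs $O(1)$ per iteration. All our procedures are cut off after time $\mathrm{poly}(N,b)\exp(K^{O(1)})$, which suffices on successful runs.

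**Fact 2.8.** An event of probability at least $1/2$ under $\mathcal N(v,t^2I)$ has probability at least $\frac14e^{-\|v\|^2/t^2}$ under $\mathcal N(0,t^2I)$.

This follows from Cauchy–Schwarz, since the likelihood ratio has second moment $e^{\|v\|^2/t^2}$.

## 3 Algorithm and Convergence Analysis

An *$(\eta,\gamma)$-weak learner* receives a weighted sample $\pi$ with labels $s\in\{\pm1\}$. If some Boolean function of $k$ halfspaces has error at most $\eta$, it must return a $\{\pm1\}$-valued $g$ with $\mathbb E_\pi[sg]\ge\gamma$.

Let $n=\lceil1/\epsilon\rceil$ and $\theta=1/\lceil1/(\gamma\epsilon)\rceil$, and define
$$\Delta_t(y)=n\big[\psi(\tfrac tn,y)-\psi(\tfrac{t-1}n,y)\big]\in[-1,1].$$

> **Algorithm 1 (Main algorithm)**
>
> 1. Draw $N$ examples and round their covariates. Write $\hat{\mathbb E}$ for the empirical mean.
> 2. For $t=1,\dots,n$:
>    - Give each example the label $s=1$ if $\Delta_t(y)<0$, and $s=-1$ otherwise. Give it the weight $c=|\Delta_t(y)|$, rounded down to a multiple of $\epsilon$.
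>    - Set $F=0$ and repeat the following.
>      - Let $v=c\cdot\operatorname{clip}_{[0,1]}(1-sF(x))$. Stop if $\hat{\mathbb E}v\le\epsilon$.
>      - Run the weak learner on $\pi\propto v\hat p$.
>      - If its output or $-\operatorname{sign}F$ is a function $g$ with $\hat{\mathbb E}[vsg]\ge\theta$, add $\theta g$ to $F$. Otherwise stop.
>    - Set $h_t=\mathbf 1\{F\ge0\}$.
> 3. Output $h=\frac1n\sum_th_t$, evaluated on rounded inputs.

**Theorem 3.1 (Main Theorem).** Fix $k\ge1$ and $\alpha>0$. Suppose Assumptions 2.1 and 2.2 hold. Let $W\ge2$, $\epsilon\in(0,1/4)$ and $K=\log((2+M)/\epsilon)$. There are algorithms that use $\mathrm{poly}(d,K,1/\epsilon)$ examples and, with probability at least $0.9$, achieve:

**(a)** $\Lambda(h)\le(1+\alpha)\mathrm{OPT}+\epsilon$ in time $\mathrm{poly}(d,\log W)\exp(K^{O(1)})$;

**(b)** for $k=1$, $\Lambda(h)\le O(K^8)\,\mathrm{OPT}+\epsilon$ in time $\mathrm{poly}(d,K,1/\epsilon,\log W)$.

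If the covariates already have $b$-bit coordinates, the Lipschitz condition on comparators can be dropped, and $b$ replaces $\log W$.

The last statement covers halfspaces, and Boolean functions of $k$ halfspaces, with arbitrary weights.

**Corollary 3.2 (Robust Risk; Appendix E).** Let $L_\varphi\ge1$ bound the Lipschitz constant of the conjugate $\varphi^*$ on $[-1/\nu,1/\nu]$. Theorem 3.1 holds with $R$ in place of $\Lambda$ and $\inf_{f\in\mathcal F_{k,W}}R(f)$ in place of $\mathrm{OPT}$. In $K$ and in the complexity bounds, $\epsilon$ is replaced by $\epsilon/L_\varphi$.

One can take $L_\varphi=1+1/(2\nu)$ for $\chi^2$, and $L_\varphi=e^{1/\nu}$ for the Kullback–Leibler divergence.

Part (a) rests on the following structure theorem. A *simple partition* of $\mathbb R^d$ has $O(1)$ cells, each an intersection of $O(1)$ halfspaces.

**Proposition 3.3 (Coordinate-Free Critical Index).** Fix $k\ge1$ and $\mu>0$. There are constants $\ell$ and $\zeta_0>0$ for which the following holds. Let $\pi$ be a weighted sample whose conditional distribution on every set of mass at least $\zeta_0$ is $K$-tame. For any halfspace $\operatorname{sign}Z$, one can guess a simple partition at cost $O(\log d)+K^{O(1)}$ such that
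$$\mathbb E_\pi|\operatorname{sign}Z-P|^k\le3\mu$$
for some $P$ that is a polynomial of degree at most $\ell$ on each cell.

**Organization.** Section 3.1 finds the scale of $Z$, and Section 3.2 finds non-Gaussian directions. Section 3.3 combines them to prove Proposition 3.3. Section 3.4 proves Theorem 3.1.

### 3.1 Finding the Scale

Let $\pi$ be a $K$-tame weighted sample, with $L$ as in Corollary 2.7. Let $\mathcal V$ be the space of affine functions, and let $\mathcal L=\{v\cdot(x-\bar x):v\in L\}$. The codimension of $\mathcal L$ in $\mathcal V$ is $J=O(K^8)$, and $J\ge1$. Decrease $\varsigma$ if necessary so that $\varsigma|g|_0\le\|g\|_2$ on $\mathcal L$. Set
$$\delta=1/3600,\qquad\rho=\delta^2/(3C_0),\qquad\Gamma=2J/\rho.$$
By Cauchy–Schwarz, for $g\in\mathcal L$,
$$\mathbb E[\phi g^2]\le\delta\|g\|_2^2\quad\text{whenever }0\le\phi\le1\text{ and }\mathbb E\phi\le3\rho.\tag{4}$$

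For weights $u(x)\in(0,1]$, define an inner product on $\mathcal V$ by
$$\langle f,f'\rangle_u=\mathbb E[uff']+\varsigma^2\langle f,f'\rangle_0.$$
Let $\mathcal E_u$ be the orthogonal complement of $\mathcal L$. Define the leverage
$$\operatorname{lev}_u(x)=\max\{a(x)^2:a\in\mathcal E_u,\ \|a\|_u=1\}.$$
It is the sum of the squares of an orthonormal basis of $\mathcal E_u$, so $\mathbb E[u\operatorname{lev}_u]\le J$.

The first lemma is a partial version of Forster's radial isotropic position [For02].

**Lemma 3.4 (Bounded Leverage).** Given $m(x)\in(0,1]$, one can compute $\omega(x)\in(0,1]$ in time $\mathrm{poly}(N,b)/\min_xm(x)$ such that, with $u=m\omega$:

1. $\omega\operatorname{lev}_u\le2\Gamma$ on the support of $\pi$;
2. $\omega\operatorname{lev}_u\ge\Gamma/2$ wherever $\omega<1$;
3. $\mathbb E[m\mathbf 1\{\omega<1\}]\le\rho$.

*Proof.* Start with $\omega=1$. Repeatedly halve $\omega$ at a point that violates item 1, or double it at a point that violates item 2.

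Let $G_{\mathcal V}$ and $G_{\mathcal L}$ be the Gram matrices of $\langle\cdot,\cdot\rangle_u$ in fixed $\langle\cdot,\cdot\rangle_0$-orthonormal bases of the two spaces. Put
$$\Phi=\log\det G_{\mathcal V}-\log\det G_{\mathcal L}+\Gamma\,\mathbb E[m\log(1/\omega)].$$
The ridge term bounds both log-determinants by $\mathrm{poly}(d,b)$ in absolute value. The last term is nonnegative and starts at zero.

Suppose $\pi(x)u(x)$ changes by $t$. By the matrix determinant lemma, the ratio of the determinants is multiplied by
$$1+\frac{t\operatorname{lev}_u(x)}{1+t\lambda}\le1+t\operatorname{lev}_u(x).$$
Here $\lambda\ge0$ is the leverage of $x$ with respect to $\mathcal L$, and $1+t\lambda>0$.

A halving therefore changes $\Phi$ by at most $\pi(x)m(x)\Gamma(\log2-1)$. A doubling changes it by at most $\pi(x)m(x)\Gamma(\frac12-\log2)$. Both are negative, which gives the time bound. At termination, item 2 and $\mathbb E[u\operatorname{lev}_u]\le J$ give item 3. ∎

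**Lemma 3.5 (Scale).** Suppose $Z$ satisfies (3) and $\pi(|Z|>1)\le\rho$. At cost $O(J^2)$ one can guess a $J$-dimensional space $\mathcal E\subseteq\mathcal V$ such that
$$Z=a+g,\qquad a\in\mathcal E,\quad g\in\mathcal L,\quad\|g\|_2\le6.$$

*Proof.* Let $B=\{|Z|>1\}$. By (3), $\varsigma|Z|_0\le1$. We maintain a function $m$, initially $1$, that has lost at least as much mass on $B$ as outside $B$. In particular $\mathbb E(1-m)\le2\rho$.

In each iteration, compute $\omega$ by Lemma 3.4 and let $u=m\omega$. Then $\mathbb E(1-u)\le3\rho$. Write $Z=a+g$ with $a\in\mathcal E_u$ and $g\in\mathcal L$, and let $V=\|Z\|_u$. Using (4) twice,
$$\tfrac12\|g\|_2^2\le\|g\|_u^2=\langle Z,g\rangle_u\le\big(1+\sqrt\delta\,V+1\big)\|g\|_2.$$
The three terms come from $B^c$, from $B$ and from the ridge. Hence $\|g\|_2\le4+2\sqrt\delta\,V$. If $V\le1/\sqrt\delta$, stop and output $\mathcal E_u$.

Otherwise $\|g\|_2\le6\sqrt\delta\,V$. Since $\|g\|_u^2\le2\|g\|_2^2$, this gives $\|a\|_u\ge V/\sqrt2$. Define the seminorm
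$$[f]^2=\mathbb E[u\mathbf 1_{B^c}f^2]+\varsigma^2|f|_0^2.$$
Then
$$[a]\le[Z]+[g]\le\sqrt2\,(1+\|g\|_2)\le10\sqrt\delta\,V\le\tfrac14\|a\|_u.$$

At cost $O(J)$, guess a unit vector $\hat a\in\mathcal E_u$ within distance $1/4$ of $a/\|a\|_u$. Then $[\hat a]\le1/2$, so
$$\mathbb E[u\mathbf 1_B\hat a^2]\ge\tfrac34,\qquad\mathbb E[u\mathbf 1_{B^c}\hat a^2]\le\tfrac14.$$
Multiply $m$ by $1-\omega\hat a^2/(4\Gamma)$, which lies in $[\frac12,1]$ by Lemma 3.4. This removes mass at least $3/(16\Gamma)$ from $B$, and less from $B^c$. So the invariant is preserved, and there are at most $O(\rho\Gamma)=O(J)$ iterations. Throughout, $m\ge2^{-O(J)}$, which bounds the running time. ∎

### 3.2 Finding Non-Gaussian Directions

**Lemma 3.6.** Fix constants $j\ge3$, $C\ge1$ and $\beta>0$. Let $T$ be a known symmetric tensor of order $j$. Suppose $T=T_0+T_1$ for unknown tensors with $\|T_0\|_\star\le C$ and $\|T_1\|\le B$, where $B\ge2$. Let $e$ be unknown, with $\|e\|\le C$ and $|T(e,\dots,e)|\ge\beta$. Then one can guess a vector $\hat e$ such that one of the following holds:

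1. the cost is $B^{O(1)}$, and $\|e-\hat e\|^2\le\|e\|^2-\Omega(B^{-2})$;
2. the cost is $O(\log d+B^2)$, and $\|e-\hat e\|^2\le\|e\|^2-\Omega(1)$.

*Proof.* Write $e_U$ for the projection of $e$ onto a subspace $U$. If $U$ is known and $\|e_U\|\ge\tau$, we can guess $e_U$ to within $\tau/2$ from a net. This costs $O(\dim U\cdot\log(2C/\tau))$ and decreases $\|e\|^2$ by at least $3\tau^2/4$.

Let $U$ be spanned by the left singular vectors of the $d\times d^{j-1}$ flattening of $T$ whose singular values exceed $2C$. By Weyl's inequality, $\dim U\le B^2$. If $\|e_U\|\ge1/(B+C)$, we obtain item 1.

Otherwise $\|T(e,\cdot,\dots,\cdot)\|\le2C^2+1$. The matrix $X=T(e,\dots,e,\cdot,\cdot)$ then satisfies $\|X\|=O(1)$ and $|e^\top Xe|\ge\beta$. We will guess it to operator-norm error $\vartheta=\beta/(6C^2)$.

Let $S$ be any tensor of order between $3$ and $j$, and let $\xi$ be a standard Gaussian vector. Then
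$$\|S(e,\cdot,\dots,\cdot)\|_\star\le\|e\|\,\|S\|_\star,\qquad\mathbb E\|S(\xi,\cdot,\dots,\cdot)\|_\star=O(\sqrt{\log d})\,\|S\|_\star.\tag{5}$$
For the second bound, a flattening of $S(\xi,\cdot,\dots,\cdot)$ has the form $\sum_i\xi_iS_i$. The quantities $\|\sum_iS_iS_i^\top\|_{\rm op}^{1/2}$ and $\|\sum_iS_i^\top S_i\|_{\rm op}^{1/2}$ are operator norms of flattenings of $S$, so Fact B.1 applies.

Let $z_i=e+t\xi_i$ for independent $\xi_1,\dots,\xi_{j-2}$, and put $\hat X=T(z_1,\dots,z_{j-2},\cdot,\cdot)$. Expand $\hat X-X$ by multilinearity. A term with $r\ge1$ Gaussian arguments has expected operator norm
$$O\big(t^r(\log^{r/2}d+B)\big).$$
Here we used (5) for $T_0$, and the expected squared Frobenius norm for $T_1$. Take $t$ to be a small constant times $1/(\sqrt{\log d}+B)$. Then $\|\hat X-X\|_{\rm op}\le\vartheta$ with probability at least $1/2$. By Fact 2.8, drawing the $z_i$ from $\mathcal N(0,t^2I)$ instead guesses such an $\hat X$ at cost $O(\log d+B^2)$.

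Let $U'$ be spanned by the eigenvectors of $\hat X$ whose eigenvalues have absolute value at least $2\vartheta$. Since $\|X\|=O(1)$, we have $\dim U'=O(1)$. Moreover,
$$\beta-\vartheta C^2\le|e^\top\hat Xe|\le2\vartheta C^2+O(1)\|e_{U'}\|^2.$$
Thus $\|e_{U'}\|=\Omega(1)$, which gives item 2. ∎

### 3.3 Piecewise Polynomial Approximation

**Lemma 3.7 (Appendix B).** For every $k$ and $\mu>0$ there are $\ell\ge4$ and $\beta>0$ with the following property. Let $Y$ have mean $0$, variance $1$, and cumulants of orders $3,\dots,\ell$ at most $\beta$ in absolute value. Let $t\in\mathbb R$. Suppose $s\in\{\pm1\}$ equals $\operatorname{sign}(Y-t)$ outside the union of $\{|Y-t|\le\beta\}$ and an event of probability at most $\beta$. Then $\mathbb E|s-P(Y)|^k\le\mu$ for some polynomial $P$ of degree at most $\ell$.

Fix such $\ell$ and $\beta$, and decrease $\beta$ so that $\beta\le\min\{\rho/8,\ \mu2^{-k-1}\}$. There is no circularity, because $\rho$ does not depend on $\ell$. Call a cell $S$ *solved* if some polynomial $P$ of degree at most $\ell$ satisfies
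$$\mathbb E_\pi\big[\,|\operatorname{sign}Z-P|^k\mid S\,\big]\le\mu.$$

**Lemma 3.8 (One Round).** There is a constant $\zeta>0$ for which the following holds. Suppose the conditional distribution of $\pi$ on every set of mass at least $\zeta$ is $K$-tame. Then, at cost $O(\log d)+K^{O(1)}$, one can guess a simple partition whose solved cells have total mass at least $\rho/2$.

*Proof.* Choose $Z$ as in (3), and scale it so that
$$\pi(|Z|>1)\le\rho\le\pi(|Z|\ge1).$$
Lemma 3.5 gives $Z=a+v\cdot(x-\bar x)$, with $a$ in a known space $\mathcal E$, $v\in L$ and $\|v\|=O(1)$.

We maintain a known $\hat v\in L$, initially zero. Put
$$e=v-\hat v,\qquad A=a+\hat v\cdot(x-\bar x),\qquad Y=e\cdot(x-\bar x),$$
so that $Z=A+Y$. The norm of $e$ will only decrease. Hence $\mathbb EY^2\le C'$ throughout, for a constant $C'$.

*The partition.* Let $\sigma_0=\sqrt\beta/8$. Split $[-G,G]$ into $\lceil2G/(\beta\sigma_0)\rceil$ equal intervals, and add the two outer rays. Let $n_0$ be the number of parts, and set $\zeta=\rho/(4n_0)$. Since $\zeta=\Theta(1/G)$, we can choose the constant $G$ so large that $C'/G^2\le\beta\zeta$.

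The function $A$ lies in a known space of dimension at most $J+1$. At cost $J^{O(1)}$ we can guess $\hat A$ in this space such that $A(x)$ and $\hat A(x)$ lie in the same part, except on mass $\beta\zeta$. To do so, draw $O(J)$ points from $\pi$. Enumerate the $\exp(J^{O(1)})$ ways in which functions in the space assign these points to parts, and pick a representative of a random assignment. The possible disagreement sets have VC dimension $O(J)$, so the $\epsilon$-net theorem gives the claim.

The cells are the preimages of the parts under $\hat A$. Call a cell *heavy* if its mass is at least $\zeta$. On a heavy cell, $A$ lies in the corresponding part except with conditional probability $\beta$.

*The update.* Suppose some heavy cell $S$ and some $3\le j\le\ell$ satisfy
$$|\kappa_j(\pi|_S)(e,\dots,e)|>\beta\sigma_0^\ell.\tag{6}$$
Guess $S$ and $j$. By Lemma 2.6, we can apply Lemma 3.6 to $\kappa_j(\pi|_S)$ with $B=O(K^\ell)$. Add the projection of $\hat e$ onto $L$ to $\hat v$. Since $e\in L$, projecting only improves the decrease in $\|e\|$. Then guess the partition again.

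Initially $\|e\|=O(1)$. So there are at most $K^{O(1)}$ updates of the first kind and $O(1)$ of the second. The total cost is $O(\log d)+K^{O(1)}$, and at the end (6) fails for all heavy cells.

*The final cells.* Let $S$ be heavy, and let $\sigma_S$ be the standard deviation of $Y$ on $S$.

- **$S$ corresponds to a ray.** Since $\pi(|Y|\ge G)\le\beta\zeta$, the sign of $Z$ is constant on all but a $2\beta$ fraction of $S$. Thus $S$ is solved by a constant.
- **$S$ corresponds to an interval and $\sigma_S\ge\sigma_0$.** The standardized $Y$ has cumulants at most $\beta$ in absolute value. Outside a $\beta$ fraction of $S$, the function $A$ is within $\beta\sigma_S$ of a constant. By Lemma 3.7, $S$ is solved.
- **$S$ corresponds to an interval and $\sigma_S<\sigma_0$.** By Chebyshev's inequality, $Z$ is within $1/4$ of a constant $z_S$ on all but a $2\beta$ fraction of $S$. If $|z_S|\ge1/2$, then $S$ is solved by a constant. Otherwise $|Z|<1$ on all but a $2\beta$ fraction of $S$.

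The set $\{|Z|\ge1\}$ has mass at least $\rho$. At most $\rho/4$ of this mass lies in cells that are not heavy, and at most $2\beta\le\rho/4$ lies in unsolved heavy cells. The rest lies in solved cells. ∎

*Proof of Proposition 3.3.* Apply Lemma 3.8, guess which cells are solved, and recurse on the others to depth $\lceil(2/\rho)\log(1/\mu)\rceil$. The recursion tree has at most $n_1=O(1)$ nodes. Abandon any node of mass below $\mu/n_1$. Then the hypothesis with $\zeta_0=\zeta\mu/n_1$ justifies every call.

Abandoned nodes have total mass at most $\mu$. The other unsolved leaves have total mass at most $\mu$, because each level solves a $\rho/2$ fraction of what remains. Set $P=0$ on these two kinds of leaves. The solved leaves contribute error at most $\mu$. There are $O(1)$ calls, so the total cost is as claimed. ∎

### 3.4 Proof of Main Theorem

**Lemma 3.9 (Boosting).** Let $\eta\le1/2$, and suppose every call to the weak learner succeeds. For each $t$, Algorithm 1 makes at most $\theta^{-2}$ updates. Writing $\operatorname{err}(g)=\hat{\mathbb E}[c\,\mathbf 1\{g\ne s\}]$, every Boolean function $f$ of $k$ halfspaces satisfies
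$$\operatorname{err}(\operatorname{sign}F)\le\frac{\operatorname{err}(f)}{2\eta}+\epsilon.$$

*Proof.* Let $\phi(z)=\int_z^\infty\operatorname{clip}_{[0,1]}(1-r)\,dr$. Its derivative is $1$-Lipschitz. The potential $\hat{\mathbb E}[c\,\phi(sF)]$ is nonnegative and starts at no more than $1/2$. Each update decreases it by at least $\theta^2/2$, which bounds the number of updates.

Wherever $\operatorname{sign}F\ne s$, we have $v=c$. Hence $\operatorname{err}(\operatorname{sign}F)\le\hat{\mathbb E}v$, which settles the case $\hat{\mathbb E}v\le\epsilon$.

Otherwise both candidates were rejected. Rejection of $-\operatorname{sign}F$ gives
$$2\operatorname{err}(\operatorname{sign}F)-\hat{\mathbb E}v<\theta.$$
The weak learner's output has correlation below $\theta/\epsilon\le\gamma$ under $\pi$, so $\pi(f\ne s)>\eta$. As $v\le c$, this gives $\operatorname{err}(f)\ge\eta\,\hat{\mathbb E}v$. Combining the two inequalities proves the lemma. ∎

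*Proof of Theorem 3.1.* **The sample.** Every $\pi$ passed to the weak learner satisfies $\pi\le\hat p/\epsilon$, and its positive masses are at least $\epsilon\theta/N$. Apply Lemma 2.5 with $D=1/(\epsilon\zeta_0)$. After increasing $K$ by a constant factor, all these distributions satisfy the hypothesis of Proposition 3.3. Round finely enough that each point also moves by at most $\epsilon/W$. This needs $b=O(\log(NKW))$ bits. If the covariates already have $b$ bits, skip the rounding, which is the only step that uses $W$.

**The weak learner.** For (a), let $\eta=1/(2+2\alpha)$ and $\gamma=1/2-\eta$. Suppose a Boolean function $f$ of $k$ halfspaces has error at most $\eta$.

Apply Proposition 3.3 to each halfspace, and take the common refinement of the $k$ partitions. Substitute the approximants into the multilinear expansion of $f$, whose coefficients are at most $1$ in absolute value. By Hölder's inequality, the resulting piecewise polynomial $P$ satisfies
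$$\|f-P\|_1\le2^k\big[(1+(3\mu)^{1/k})^k-1\big]\le\gamma$$
for a small enough constant $\mu$. Its degree is at most $k\ell$ on each cell.

Linear programming finds the $\hat P$ of this form that minimizes $\mathbb E_\pi|s-\hat P|$. The minimum is at most $2\eta+\gamma$. As in [KKMS08], averaging over $\tau\in[-1,1]$ shows that some $\operatorname{sign}(\hat P-\tau)$ has error at most $\eta+\gamma/2$, and hence correlation at least $\gamma$. Repeat the guess $d^{O(1)}\exp(K^{O(1)})$ times and keep the best classifier. Then all calls succeed with probability at least $0.99$.

For (b), take $\ell=4$ and $\zeta_0=1$. Lemma D.1 gives a polynomial-time weak learner with $\eta,\gamma=\Omega(K^{-8})$.

**From levels to the loss.** By convexity, $\Delta_t(y)$ is non-decreasing in $t$. So for any bits $b_1,\dots,b_n$,
$$\psi\Big(\frac1n\sum_tb_t,\,y\Big)\le\psi(0,y)+\frac1n\sum_tb_t\Delta_t(y)=\psi_{\min}(y)+\frac1n\sum_t|\Delta_t(y)|\,\mathbf 1\big\{b_t\ne\mathbf 1\{\Delta_t(y)<0\}\big\}.$$
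Here $\psi_{\min}(y)=\min_{0\le t\le n}\psi(t/n,y)\ge0$. Equality holds if the bits are non-increasing.

Fix $f\in\mathcal F_{k,W}$ with $\Lambda(f)\le\mathrm{OPT}+\epsilon$. Use the inequality with $b_t=h_t(x)$, and the equality with $b_t=\mathbf 1\{f(x)\ge t/n\}$. Lemma 3.9 and the rounding of the weights give
$$\hat{\mathbb E}\,\psi(h,y)\le\frac1{2\eta}\,\hat{\mathbb E}\,\psi\big(\lfloor nf\rfloor/n,\,y\big)+2\epsilon.$$
By the Lipschitz conditions and Hoeffding's inequality, the expectation on the right is at most $\mathrm{OPT}+4\epsilon$ with probability at least $0.99$.

**Generalization.** Each weak hypothesis is a Boolean combination of $O(1)$ polynomial inequalities of constant degree. This class has VC dimension $V=d^{O(1)}$. The output $h$ is determined by at most $T=n(\theta^{-2}+1)$ weak hypotheses and the types of the steps. So the possible outputs have at most $(2N)^{O(TV)}$ restrictions to any $2N$ points.

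Uniform convergence now gives $\Lambda(h)\le\hat{\mathbb E}\psi(h,y)+\epsilon$ with probability at least $0.99$, for some $N=\mathrm{poly}(d,K,1/\epsilon)$. Thus
$$\Lambda(h)\le\frac{\mathrm{OPT}+4\epsilon}{2\eta}+3\epsilon.$$
Rescaling $\epsilon$ changes $K$ by only a constant factor and proves both parts. ∎

## 4 Conclusion

For well-conditioned covariates, concentration of polynomials suffices to learn neurons and fixed-size networks within any fixed factor $1+\alpha$ of the optimum. Shifts affect the complexity but not this factor. It remains open to obtain a proper learner, a constant ratio in fully polynomial time, or tolerance to Wasserstein perturbations of the covariates. Remark B.2 describes an obstacle to polynomial dependence on $M$.

---

# Supplementary Material

**Organization.** Appendix A discusses earlier work. Appendix B collects auxiliary facts, and Appendix C proves the concentration statements. Appendix D gives the weak learner for Theorem 3.1(b). Appendix E passes from loss to risk.

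## A Related Work

**Learning Noisy Neurons.** Constant ratios are known for restricted activations under density or margin conditions [DGKKS20, DKTZ22, WZDD23]. They are also known for all monotone activations under the Gaussian [WZDD25], and for halfspaces under log-concave distributions [ABL17, Zhe26]. Approximation schemes are known for halfspaces on the sphere [Dan15] and for biased ReLUs under the Gaussian [SQ27]. These algorithms are polynomial in $1/\epsilon$ where they apply, which Theorem 3.1(a) is not.

The closest recent results treat multi-index models under log-concave distributions [DKM26] and under distributions smooth with respect to the Gaussian [DIKM26]. The latter also boosts a weak learner and has quasi-polynomial dependence on accuracy. For halfspaces on the cube, and for sufficiently regular distributions on it, [Cube26] obtains error within logarithmic factors of optimal. Those results use the particular geometry of the base distribution, and ours use only its conditioning and inequality (1).

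Polynomial regression gives error $\mathrm{OPT}+\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$ for product distributions and for several families of dependent distributions [KKMS08, BOW10, CGMV26]. Under moment bounds alone, [GGKS23] obtains error $O(W\sqrt{\mathrm{OPT}})+\epsilon$. The work [CKKMS24] avoids anti-concentration by competing with a smoothed benchmark. The work [GKSV23] uses a Poincaré inequality together with anti-concentration.

**Distributionally Robust Optimization.** The framework of [LKDD24] was extended to group shifts in [CLKD26], with a margin condition on every group. Both algorithms are proper and fully polynomial.

**Sources of the techniques.** Several ingredients come from earlier work:

- the critical index [Ser07, DGJSV10];
- Appell polynomials for Poincaré distributions, used for clustering in [LL22];
- random contractions of tensors with bounded flattenings [MSS16];
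- Forster rescaling [For02, DTK23] and filtering [DK23], which Section 3.1 combines;
- boosting with a negated-sign step [KK09];
- reduction of regression to weighted classification, in the style of [LZ05].

## B Supplementary Preliminaries

**Fact B.1 ([Tro15]).** For $d_1\times d_2$ matrices $S_i$ and independent standard Gaussians $\xi_i$,
$$\mathbb E\Big\|\sum_i\xi_iS_i\Big\|_{\rm op}\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_iS_iS_i^\top\Big\|_{\rm op},\Big\|\sum_iS_i^\top S_i\Big\|_{\rm op}\Big\}^{1/2}.$$

*Proof of Fact 2.3.* A Poincaré inequality implies $\|f-\mathbb Ef\|_r\le O(r)\big\|\,\|\nabla f\|\,\big\|_r$ for locally Lipschitz $f$ and $r\ge2$; see [AW15]. Let $F$ be tensor-valued with mean zero. Apply this inequality to $f=\|F\|$, and bound $\mathbb E\|F\|^2$ by applying the Poincaré inequality to each entry. This gives
$$\big\|\,\|F\|\,\big\|_r\le O(r)\big\|\,\|\nabla F\|\,\big\|_r.$$
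Using it for $F=P,\nabla P,\dots,\nabla^{j-1}P$ proves (1).

For the other two families, the polynomial concentration inequalities of [AW15] and [AKPS19] imply
$$\|P-\mathbb EP\|_r\le O_j(1)\sum_{i=1}^jr^{i/2}\|\mathbb E\nabla^iP\|$$
for every $P$ of degree $j$, because the partition norms in those inequalities are at most the Frobenius norm. This gives (1). ∎

*Proof of Lemma 3.7.* Suppose there are counterexamples $(Y_n,t_n,s_n)$ for $\ell=n$ and $\beta=1/n$. All moments of $Y_n$ converge to those of a standard Gaussian $\xi$, so $Y_n$ converges to $\xi$ in distribution. Along a subsequence, $t_n\to t\in[-\infty,\infty]$. Since $\xi$ has no atoms, $(s_n,Y_n)$ converges in distribution to $(\operatorname{sign}(\xi-t),\xi)$.

Polynomials are dense in Gaussian $L^k$, so some $P$ satisfies $\mathbb E|\operatorname{sign}(\xi-t)-P(\xi)|^k<\mu$. Convergence of the higher moments gives uniform integrability. Hence $\mathbb E|s_n-P(Y_n)|^k<\mu$ for large $n$, a contradiction. ∎

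**Remark B.2.** Let $\mathcal D$ be any distribution on the unit ball, let $\tau=e^{-d^{1/4}}$, and put $Q=(1-\tau)\mathcal N(0,I)+\tau\mathcal D$. For large $d$, this $Q$ satisfies Assumption 2.1.

Indeed, for $P$ as in (1), the lower-degree Hermite coefficients have norm at most $\tau d^{O(1)}\|\nabla^jP\|$. On the unit ball, the $j$-th Hermite tensor has norm $O(d^{j/4})$, and $\tau^{1/r}d^{j/4}\le(jr)^j$. The Gaussian component is handled by hypercontractivity.

Since $\chi^2(\mathcal D,Q)\le1/\tau$, polynomial dependence on $M$ in Theorem 3.1(a) would give distribution-free agnostic learning to constant accuracy in time $2^{O(d^{1/4})}\mathrm{poly}(\log W)$. For comparison, [APS26] takes time $2^{\tilde O(\sqrt d)}$ for two halfspaces with noiseless labels.

## C Concentration

Differentiate (2) $i$ times in $x$ and take the expectation under $Q$. The result is $z^{\otimes i}$. So for a symmetric tensor $A$, the polynomial $P=\langle A,H_j\rangle$ satisfies $\mathbb E_Q\nabla^iP=0$ for $i<j$, and $\nabla^jP=j!\,A$. By (1),
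$$\|\langle A,H_j\rangle\|_{L^r(Q)}\le O(r^j)\|A\|.\tag{7}$$
This extends to all $A$, since $H_j$ is symmetric.

*Proof of Lemma 2.5.* Let $r=\lceil\log(D(2+M))\rceil\ge2$. For $\|A\|=1$, put $P=\langle A,H_j\rangle$. By Cauchy–Schwarz and (7),
$$\mathbb E_{p_x}|P|^r\le\sqrt{1+M}\,\|P\|_{L^{2r}(Q)}^r\le(B_j/e)^r$$
for some $B_j=O(r^j)$. It follows that
$$\mathbb E_{p_x}(|P|-B_j)_+\le B_j/D,\qquad\mathbb E_{p_x}\|H_j\|^2\le d^jB_j^2.$$

The function $(|t|-B_j)_+$ is $1$-Lipschitz and vanishes at $0$. By symmetrization and contraction, the expected supremum over $A$ of its empirical deviation is at most $4d^{j/2}B_j/\sqrt N$. So with probability at least $0.99$, for all unit $A$ and all $j\le\ell$,
$$\hat{\mathbb E}(|P|-B_j)_+\le2B_j/D.$$
Before rounding, every $\pi\le D\hat p$ therefore has $\mathbb E_\pi P\le3B_j$. Equivalently, $\|\mathbb E_\pi H_j\|\le3B_j$.

By Markov's inequality, with probability at least $0.99$ we have $\hat{\mathbb E}\|H_j\|=O(d^{j/2}B_j)$ for all $j\le\ell$. The case $j=1$ bounds the norms of the points. By (2), for $\|z\|\le1$,
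$$\|H_j(x+z)-H_j(x)\|\le2^j\|z\|\sum_{i<j}\|H_i(x)\|.$$
Thus rounding changes each $\mathbb E_\pi H_j$ by at most $1$ in norm. Taking $K$ to be a large constant times $r$ completes the proof. ∎

*Proof of Lemma 2.6.* Write $\kappa_\pi(z)=\log\mathbb E_\pi e^{z\cdot x}$ as a formal power series. Taking the expectation of (2) under $\pi$ gives
$$\kappa_\pi(z)-\kappa_Q(z)=\log\Big(1+\sum_{i\ge1}\frac{\langle\mathbb E_\pi H_i,z^{\otimes i}\rangle}{i!}\Big).$$
The degree-$j$ coefficient is a fixed linear combination of symmetrized tensor products of the $\mathbb E_\pi H_i$, with orders summing to $j$. Each product has norm at most $K^j$. This proves the second claim.

For the first, let $X_{ab}=\mathbb E_Q[H_aH_b^\top]$, viewed as a $d^a\times d^b$ matrix. By (7) and Cauchy–Schwarz, $\|X_{ab}\|_{\rm op}=O(1)$. Multiply two copies of (2) and take the expectation under $Q$:
$$\kappa_Q(z+z')-\kappa_Q(z)-\kappa_Q(z')=\log\Big(1+\sum_{a,b\ge1}\frac{(z^{\otimes a})^\top X_{ab}\,z'^{\otimes b}}{a!\,b!}\Big).$$
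In bidegree $(a,b)$, the coefficient on the left is the $d^a\times d^b$ flattening of $\kappa_{a+b}(Q)/(a!\,b!)$. On the right it is a fixed linear combination of Kronecker products of the matrices $X$, projected on both sides onto symmetric tensors. Its operator norm is $O(1)$. ∎

*Proof of Corollary 2.7.* Let $C\ge1$ bound $\|\kappa_2(Q)\|_\star$ and $\|\kappa_4(Q)\|_\star$. Let $L$ be the orthogonal complement of the following vectors:

- the eigenvectors of $\kappa_2(\pi)$ with eigenvalues outside $[\lambda_0/2,2C]$;
- the left singular vectors of the $d\times d^3$ flattening of $\kappa_4(\pi)$ with singular values above $2C$.

By Lemma 2.6 and Weyl's inequality, there are $O(K^4)$ vectors of the first kind and $O(K^8)$ of the second. For a unit vector $v\in L$, the variance of $v\cdot x$ lies in $[\lambda_0/2,2C]$. Its fourth central moment is
$$\kappa_4(\pi)(v,v,v,v)+3\operatorname{Var}(v\cdot x)^2\le2C+12C^2.\qquad∎$$

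## D Omitted Proofs in Main Theorem

**Lemma D.1.** For $k=1$ and $K$-tame weighted samples, there is an $(\eta,\gamma)$-weak learner with $\eta,\gamma=\Omega(K^{-8})$ that runs in time $\mathrm{poly}(N,b)$. Its output is a Boolean combination of $O(1)$ quadratic inequalities.

*Proof.* Apply Lemma 3.4 with $m=1$, so that $u=\omega$. Let $\omega'=\min\{1,\Gamma/\operatorname{lev}_u\}$, which is defined on all of $\mathbb R^d$. Items 1 and 2 of that lemma give $\omega/2\le\omega'\le2\omega$ on the support.

Suppose $\operatorname{sign}Z$ has error at most $\eta$, where $Z$ satisfies (3) and $\|Z\|_u=1$. Write $Z=a+g$ with $a\in\mathcal E_u$ and $g\in\mathcal L$. Then $\omega a^2\le2\Gamma$ and $\mathbb E[\omega a^2]\le1$. By (4), $\mathbb Eg^4\le4C_0$. Since $\mathbb E\omega\ge1/2$, condition (3) shows that the ridge accounts for at most half of $\|Z\|_u^2$.

The function $z=\sqrt{\omega'}\,Z$ therefore satisfies
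$$\tfrac14\le\mathbb Ez^2\le2,\qquad\mathbb Ez^4=O(J),\qquad\mathbb E|z|\ge\frac{(\mathbb Ez^2)^{3/2}}{(\mathbb Ez^4)^{1/2}}=\Omega(J^{-1/2}).$$
If $\eta$ is at most a small constant times $1/J$, then
$$\mathbb E[sz]\ge\mathbb E|z|-2\sqrt{2\eta}=\Omega(J^{-1/2}).$$

Maximize $\mathbb E[s\sqrt{\omega'}f]$ over affine $f$ with $\|f\|_u\le1$, which amounts to solving a linear system. The resulting $\hat z=\sqrt{\omega'}f$ has $\mathbb E[s\hat z]=\Omega(J^{-1/2})$ and $\mathbb E\hat z^2\le2$.

Clipping $\hat z$ to $[-G,G]$ loses at most $2/G$ of this correlation, which is less than half of it for a suitable $G=O(\sqrt J)$. The clipped function divided by $G$ is the average of $\operatorname{sign}(\hat z-\tau)$ over $\tau\in[-G,G]$. So some threshold has correlation $\Omega(1/J)$. Since $\operatorname{lev}_u$ is a quadratic polynomial, this classifier has the stated form. ∎

## E From Loss to Risk Approximation

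*Proof of Corollary 3.2.* For bounded losses, the duality formula of [BT07] states that
$$R(h)=\inf_{\xi\in\mathbb R}\mathbb E_{p_0}\psi_\xi(h(x),y),\qquad\psi_\xi(a,y)=\xi+\nu\,\varphi^*\Big(\frac{(a-y)^2-\xi}{\nu}\Big).$$
The conjugate $\varphi^*$ is convex and non-decreasing, with $\varphi^*(0)=0$ and $\varphi^*(t)\ge t$. Hence the objective is non-increasing for $\xi\le0$ and non-decreasing for $\xi\ge1$. The infimum may therefore be restricted to $[0,1]$.

For such $\xi$, the function $\psi_\xi$ is nonnegative and convex in $a$. It is bounded by $2L_\varphi$ and is $2L_\varphi$-Lipschitz in each of $a$ and $\xi$. So $\psi_\xi/(2L_\varphi)$ is a loss in the sense of Definition 1.2.

Run Theorem 3.1 on this loss with accuracy $\epsilon/L_\varphi$, for every $\xi$ in a grid of spacing $\epsilon/L_\varphi$. Repeat each run a constant number of times, and select the best pair $(h,\xi)$ on a fresh sample. Let $\mathsf A$ be the approximation ratio of the theorem. Comparing with the grid point nearest to the optimal $\xi$ of a nearly optimal $f$ gives
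$$R(h)\le\mathbb E_{p_0}\psi_\xi(h(x),y)\le\mathsf A\cdot\inf_{f\in\mathcal F_{k,W}}R(f)+O(\mathsf A\epsilon).$$
Rescaling $\epsilon$ completes the proof. ∎
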